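# A Necessary and Sufficient Condition for Output Consensus of Polyhedrally Constrained Linear Agents on Unstable References

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when heterogeneous linear agents with polyhedral state and input constraints can agree on a trajectory of an unstable reference model. The reference may grow polynomially or exponentially, and the polyhedra may be unbounded. The agents are stabilizable, each comes with a solution of the regulator equations, and the proposed references eventually meet all constraints with a margin. The network is switching and uniformly rooted, with a window length unknown to the agents, and a reference proposed by all agents has to be kept. A finite algebraic procedure assigns a critical growth rate to each constraint and a subspace of references to each agent. Consensus is possible on a set of references if and only if their differences lie in the subspace of every agent. If they do, one protocol succeeds from all states at which the agents can track their own proposals. If they do not, no protocol, linear or nonlinear, can even guarantee bounded tracking errors.

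## 1 Introduction

Output consensus of heterogeneous agents is usually obtained from the Internal Model Principle (IMP): the agents agree on a trajectory of a common reference model and each of them tracks it. Without constraints, the IMP conditions are necessary and sufficient (Francis and Wonham, 1976; Wieland et al., 2011). With constraints, sufficient conditions are known for particular models. These include Ong et al. (2020), where the model is Lyapunov stable; Han et al. (2026), where it is periodic; and Ong and Hou (2020), where it generates ramps and the inputs lie in polytopes. The last work builds a maximal constraint admissible invariant (MCAI) set, in the sense of Gilbert and Tan (1991), for the unstable agent-reference system. It sets aside longer Jordan blocks and exponentially growing references. Exponential growth under switching networks is treated by Chen et al. (2026), but without constraints.

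The present work identifies the exact condition that constraints add to the IMP. It covers reference models with any non-decaying spectrum and Jordan structure, and any polyhedral constraints on states and inputs. The difficulty is that an agent may learn of a disagreement arbitrarily late, when the two references are far apart. Whether it can still change over is not decided by the slack that it has at that time. It may create slack by a large excursion, provided that the excursion can be undone. Algorithm 1 computes the limit of this mechanism for each constraint. Theorem 1 turns these limits into a subspace, and Theorem 2 shows that the subspace decides the consensus problem.

For polytopic input constraints, the result admits Jordan blocks of any size on the unit circle when the steady inputs are bounded, and it rules out agreement on exponentially growing modes. With one-sided constraints, such modes can be agreed upon up to a sharp threshold. The threshold is not a function of poles and zeros alone.

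Several ideas come from earlier work. Testing constrained controllability by the divergence of a sum along adjoint trajectories goes back to Schmitendorf and Barmish (1980). Real eigenvalues govern one-sided control in Brammer (1972) and Kaba and Camlibel (2015), and zeros of the constrained output govern stabilization in Saberi et al. (2002). Einsiedler et al. (2003) test positivity in polynomial modules at positive real points. The closest methods appear in recent work on linear constraint loops, which analyses shift-invariant inequalities through positive exponential rates (Karimov et al., 2026; see also arXiv:2612.23692). That work asks whether an infinite run exists, whereas the question here is which runs can be joined at late times. The agreement step of the protocol is the MinMax rule of Charron-Bost and Moran (2021).

Section 2 describes the agents and the reference model, and Section 3 states the problem. Section 4 treats a single agent and Section 5 the network. Section 6 specializes the result to input constraints. Examples and conclusions follow in Sections 7 and 8, and the longer proofs are in the Appendix.

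Vector inequalities are componentwise. Row $j$ of a matrix $M$ is $M_j$, and $M_J$ collects the rows in $J$. The forward shift is $\sigma$. For a row sequence $\mu$ and a column sequence $w$, let $\langle\mu,w\rangle=\sum_{t\ge0}\mu(t)w(t)$ and $\hat\mu(z)=\sum_{t\ge0}\mu(t)z^t$. A rational function is *regular* at $\lambda$ if it has no pole there. A *principal part* at $\lambda$ is a polynomial in $(z-\lambda)^{-1}$ without constant term. A real rational function is *positive at* $\rho^+$ (at $\rho^-$) if it is positive on some open interval immediately to the right (left) of $\rho$. Either convention makes $\mathbb R(z)$ an ordered field. Unspecified constants are denoted by $C$.

## 2 Preliminaries

### 2.1 Multi-agent System

There are $N\ge2$ agents
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t).\tag{1}$$
A trajectory is *admissible* if its slack satisfies
$$s_i(t):=g_i+E_ix_i(t)+D_iu_i(t)\ge0\quad\text{for all }t\ge0.\tag{2}$$
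At time $t$, messages travel along the edges of a directed graph $G(t)$. The assumptions are as follows.

**(A1)** For some $T$, the union of the graphs over any $T$ consecutive instants has a root, that is, a node from which all others can be reached.

**(A2)** Each pair $(A_i,B_i)$ is stabilizable.

Assumption (A1) is the usual connectivity condition for unconstrained consensus (Moreau, 2005). The agents do not know $T$. If all these unions are strongly connected, the network is called *uniformly strongly connected*.

### 2.2 Internal Model Principle

A vector $\omega\in\mathbb R^{n_\omega}$ stands for the reference output $QS^t\omega$.

**(A3)** $(S,Q)$ is observable and $S$ has no eigenvalue inside the unit circle.

**(A4)** For each $i$, matrices $\Pi_i,\Gamma_i$ are given with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=Q$.

Assumption (A3) discards only modes that have no lasting effect on the output. The *error* of a trajectory relative to $\omega$ is
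$$\big(x_i(t)-\Pi_iS^t\omega,\;u_i(t)-\Gamma_iS^t\omega\big).$$
The trajectory *tracks* $\omega$ if this error tends to zero, and *stays near* $\omega$ if it is bounded. Agents that track the same reference reach output consensus.

Let $\mathcal X_i(\omega)$ be the set of initial states from which some admissible trajectory tracks $\omega$. It contains the section at $\omega$ of the MCAI set of every stabilizing IMP controller.

## 3 Admissible References

Consider one agent and drop its index. In steady state its slack is $g+HS^t\omega$, where $H=E\Pi+D\Gamma$. The scale of constraint $j$ is
$$b_j(t):=1+\|H_jS^t\|.$$
By the Jordan form of $S$, this lies between two positive multiples of $(1+t)^{k_j}r_j^t$ for some $r_j\ge1$ and integer $k_j\ge0$. Define
$$\Omega_i:=\{\omega:\ \exists\,\epsilon>0\text{ such that }g+HS^t\omega\ge\epsilon\, b(t)\text{ for all large }t\},$$
using the data of agent $i$. This set is open and convex.

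**(A5)** $\Omega:=\bigcap_i\Omega_i\neq\emptyset$.

**Remark 1.** If all $g_i>0$, then (A5) can always be arranged. Let $W$ be the MCAI set of the reference model, consisting of those $\omega$ whose steady slacks are nonnegative for all agents and all $t\ge0$. Its span is invariant under $S$ and $S^{-1}$, so it contains every reference whose steady slacks are eventually nonnegative. After $S$ is restricted to this span, half of any interior point of $W$ lies in $\Omega$.

Each agent starts with a *proposal* $\omega_i$. In a *protocol*, its inputs and messages are arbitrary deterministic functions of time, its initial state, its proposal and the messages it has received. The protocol may depend on $N$ and on all the models.

A protocol *achieves consensus on* $\Omega_0\subseteq\Omega$ if the following hold for every network satisfying (A1), all $\omega_i\in\Omega_0$ and all $x_i(0)\in\mathcal X_i(\omega_i)$:

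1. All trajectories are admissible.
2. All agents track one reference $\bar\omega$.
3. If all proposals equal $\omega$, all agents track $\omega$.

The third requirement excludes the trivial solution of following a reference fixed in advance. A protocol achieves *bounded consensus* if the same holds with "stay near" in place of "track". Throughout, $\Omega_0$ is taken such that $\mathcal X_i(\omega)\ne\emptyset$ for all $i$ and all $\omega\in\Omega_0$.

## 4 Main Results

This section concerns one agent, whose index is dropped except in $\Omega_i$.

### 4.1 Critical rates of the constraints

The uncontrollable eigenvalues of $A$ are stable and hence are not eigenvalues of $S$. The range of $\Pi$ therefore lies in the controllable subspace. On that subspace, $[zI-A,\ -B]$ has full row rank for every $z$, so it can be completed by polynomial rows $\Lambda(z)$ to a unimodular matrix. Let $\Psi(z)$ consist of the corresponding columns of the inverse. The two-sided trajectories in the controllable subspace are then exactly
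$$(x,u)=\Psi(\sigma)f,\qquad\text{with }f\text{ arbitrary and }f=\Lambda(\sigma)(x,u).$$
Adding such a trajectory to another changes the slack by
$$w=M(\sigma)f,\qquad M(z):=[E\ \ D]\Psi(z).$$
The steady trajectory of a reference $\delta$ corresponds to $f(t)=\Phi S^t\delta$ for a constant matrix $\Phi$, and $M(\sigma)\Phi S^t=HS^t$. Let $c\ge1$ bound the degrees of $\Lambda$ and $\Psi$.

For a set $L$ of constraints, a *kernel basis* of $M_L$ is a polynomial matrix $V$ whose columns form a basis of the kernel of $M_L$ over $\mathbb R(z)$ and which has a polynomial left inverse $V^\ell$. The Smith form provides one. For empty $L$, take $V=I$.

---

**Algorithm 1: Critical rates $R_j$ and orders $e_j$**

1. Set $L=\emptyset$, $R'=0$ and $e_j=0$ for all $j$.
2. Let $V$ be a kernel basis of $M_L$ and let $J(\rho)=\{j\notin L:r_j<\rho\}$. Call $\rho$ *blocked* if no real vector $a$ has $M_j(\rho)V(\rho)a>0$ for all $j\in J(\rho)$. If no $\rho>R'$ is blocked, set $R_j=\infty$ for $j\notin L$ and stop. Otherwise let $R$ be the infimum of the blocked $\rho>R'$, and let $J=J(R)$.
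3. Look for real functions $\nu_j=\sum_{k=1}^{e_j+1}\nu_{j,k}(R-z)^{-k}$, $j\in J$, such that $\nu M_JV$ is regular at $R$ and the top coefficients $\nu_{j,e_j+1}$ are nonnegative and not all zero. If they exist, increase $e_j$ by one wherever the top coefficient is positive, and repeat this step.
4. Let $P=\{j\in J:e_j\ge1\}$ and $J^+=\{j\notin L\cup P:r_j\le R\}$. Consider the rational row vectors $\nu$ that satisfy $\nu M\equiv0$, vanish outside $L\cup P\cup J^+$, and are nonnegative at $R^+$ on $J^+$. Let $P^+$ be the set of $j\in J^+$ with $\nu_j\not\equiv0$ for some such $\nu$.
5. Set $R_j=R$ for $j\in P\cup P^+$ and add these constraints to $L$. Set $R'=R$ and go to Step 2.

---

Informally, $r_j$ is the rate at which slack $j$ grows by itself, and $R_j$ is the rate up to which it can be made to grow reversibly. Lemma 3 in the Appendix shows that the algorithm terminates. For algebraic data every step is effective: the blocked set is semialgebraic, and Steps 3 and 4 are linear feasibility problems over ordered fields.

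Let $\lambda$ be an eigenvalue of $S$ with complex generalized eigenspace $\mathcal E_\lambda$. Define $\mathcal N_\lambda$ as the space of $\delta\in\mathcal E_\lambda$ for which some complex rational vector $F$ satisfies
$$\begin{aligned}
&F-\Phi(zI-S)^{-1}\delta\ \text{ is regular at }\lambda,\\
&M_jF\equiv0&&\text{if }R_j<|\lambda|,\\
&M_jF=O((z-\lambda)^{e_j})&&\text{if }R_j=|\lambda|\text{ and }e_j\ge1.
\end{aligned}\tag{3}$$
The second line says that $F=Va$ for a kernel basis $V$ of the rows concerned. The other two lines are then linear equations in finitely many Laurent coefficients of $a=V^\ell F$. The *negotiable subspace* of the agent is
$$\mathcal N:=\mathbb R^{n_\omega}\cap\bigoplus_\lambda\mathcal N_\lambda.\tag{4}$$

### 4.2 Obstructions to a change of reference

A *multiplier* is a row sequence $\mu(t)\ge0$, $t\ge0$, such that $\langle\mu,b\rangle<\infty$ and the formal power series $\hat\mu M$ is a polynomial.

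Let $f$ vanish at all times up to the degree of $\hat\mu M$, and let $f(t)=\Phi S^t\delta$ for large $t$. Define
$$q_\mu\delta:=-\langle\mu,M(\sigma)f\rangle.\tag{5}$$
The sum converges absolutely. For finitely supported $f$, the pairing $\langle\mu,M(\sigma)f\rangle$ is the sum over $t$ of the coefficient of $z^t$ in $\hat\mu M$ times $f(t)$. Hence (5) does not depend on the choice of $f$, and $q_\mu$ is a linear functional.

Lemma 2 below shows that a late manoeuvre can hardly increase $q_\mu\omega$. The multipliers generally form an infinite-dimensional cone, but their joint effect has a finite description.

**Theorem 1.** Suppose (A2)–(A4) hold. Then $\delta\in\mathcal N$ if and only if $q_\mu\delta=0$ for every multiplier $\mu$.

The proof is given in the Appendix.

### 4.3 The Reference Governor

**Lemma 1.** Let $\omega,\omega'\in\Omega_i$ with $\delta:=\omega'-\omega\in\mathcal N$, and let an admissible trajectory track $\omega$. For every $\tau$, some admissible trajectory agrees with it before time $\tau$ and tracks $\omega'$. The errors of the two trajectories, relative to their own references, coincide from some time on.

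**Proof:** Let $s$ be the slack of the given trajectory. Increase $\tau$, if needed, so that $s(t)\ge\epsilon b(t)$ for all $t\ge\tau$ and some $\epsilon>0$. Consider the Banach space of sequences on $t\ge\tau$ with norm $\ssup_{j,t}|v_j(t)|/b_j(t)$. Its positive cone has $b$ as an interior point. The affine set
$$\mathcal A=\{s+M(\sigma)f:\ f(t)=0\text{ for }t<\tau+c,\ \ f(t)=\Phi S^t\delta\text{ for large }t\}$$
lies in this space. If $\mathcal A$ meets the cone, adding the corresponding $\Psi(\sigma)f$ gives the required trajectory.

Suppose it does not. The Hahn–Banach theorem gives a positive functional $\varphi$ with $\varphi(b)>0$ and $\varphi\le0$ on $\mathcal A$. Let $\mu_j(t)$ be the value of $\varphi$ on the unit sequence at $(j,t)$, and set $\mu(t)=0$ for $t<\tau$. Truncation shows that $\langle\mu,v\rangle\le\varphi(v)$ for $v\ge0$. Hence $\langle\mu,b\rangle<\infty$, and $\varphi_\infty:=\varphi-\langle\mu,\cdot\rangle$ is a positive functional that vanishes on finitely supported sequences.

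Since $\varphi$ is bounded above on $\mathcal A$, it vanishes on $M(\sigma)f$ for every $f$ with finite support in $t\ge\tau+c$. So $\mu$ is a multiplier and $\deg\hat\mu M<\tau+c$.

Take any $v\in\mathcal A$. Theorem 1 and (5) give $\langle\mu,v\rangle=\langle\mu,s\rangle$. After $\epsilon$ is reduced, also $v(t)\ge\epsilon b(t)$ for large $t$, because $\omega'\in\Omega_i$. Therefore
$$\varphi(v)\ge\epsilon\langle\mu,b\rangle+\epsilon\varphi_\infty(b)=\epsilon\varphi(b)>0,$$
a contradiction. $\square$

For a fixed horizon, the constraints on $f$ during the manoeuvre are finitely many linear inequalities. The governor solves them, and Lemma 1 guarantees that a long enough horizon succeeds. The next lemma is the converse.

**Lemma 2.** Fix $\omega$, a multiplier $\mu$ and a number $\beta>0$. There is a function $\eta(\tau)$, tending to zero as $\tau\to\infty$, with the following property. If an admissible trajectory has error at most $\beta$ relative to $\omega$ for $t<\tau$, and stays near $\omega'$, then $q_\mu(\omega'-\omega)\le\eta(\tau)$.

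**Proof:** The error relative to $\omega$ is a trajectory of (1). Subtract from it the response of a fixed stabilizing feedback to the same initial state, which is bounded by $C\beta$. The remainder starts at zero, so it has the form $\Psi(\sigma)f$. With $\delta=\omega'-\omega$,

- $\|f(t)\|\le C\beta$ for $t<\tau-c$;
- $f(t)-\Phi S^t\delta$ is bounded;
- $M(\sigma)f\ge-Cb$, by admissibility.

Here $C$ depends only on $\omega$, $\beta$ and the model.

For large $\tau$ and $t_1>\tau$, let $f'$ be zero for $t<\tau-2c$, equal to $f$ for $\tau-2c\le t\le t_1$, and equal to $\Phi S^t\delta$ afterwards. Then $M(\sigma)f'$ vanishes for $t<\tau-3c$ and is at least $-Cb(t)$ for $t\le t_1-c$. At later times it differs from $M(\sigma)f$ by an amount bounded independently of $t_1$. Applying (5) to $f'$ and letting $t_1\to\infty$ gives
$$q_\mu\delta\le C\sum_{t\ge\tau-3c}\mu(t)b(t)=:\eta(\tau).\qquad\square$$

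## 5 The Multi-agent Case

The agent index is now restored. Each agent holds a *label* $(k,\alpha)\in\mathbb Z\times\mathbb R^{n_\omega}$, initially $(0,\omega_i)$, and labels are ordered lexicographically. It also keeps a table of labels with time stamps, and a *plan*. The initial plan is an admissible trajectory from $x_i(0)$ that tracks $\omega_i$. The sets $W_i$ in Step 2 are needed only for Theorem 3.

---

**Algorithm 2: Agent $i$ at time $t$**

1. Replace the label by the smallest among it and the labels received. Merge the received tables into the agent's own, keeping the latest stamp of each label.
2. If the label $(k,\alpha)$ has $\alpha\notin\Omega_i$, replace it by $(k-1,\mathrm{Proj}_{W_i}\alpha)$.
3. Stamp the label with $t$. Let the *target* be the reference in the largest label whose stamp is at least $t/2$.
4. If the target lies in $\Omega_i$ and the plan does not track it, change the plan by Lemma 1.
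5. Apply the planned input. Send the label and the table.

---

**Theorem 2.** Suppose (A2)–(A5) hold, and let $\Omega_0\subseteq\Omega$ be as in Section 3. The following are equivalent.

(i) Some protocol achieves consensus on $\Omega_0$.

(ii) Some protocol achieves bounded consensus on $\Omega_0$.

(iii) $\omega'-\omega\in\bigcap_i\mathcal N_i$ for all $\omega,\omega'\in\Omega_0$.

If $\Omega_0$ has an interior point, (iii) means that $\mathcal N_i=\mathbb R^{n_\omega}$ for every $i$. Under (iii), Algorithm 2 achieves consensus and $\bar\omega$ is one of the proposals. If the agents are controllable, the initial plans can be chosen so that all errors become zero in finite time.

**Proof:** Clearly (i) implies (ii).

*(ii) implies (iii).* Fix an agent $i$, another agent $k$, and $\omega,\omega'\in\Omega_0$. Give agent $i$ the proposal $\omega$ and all others the proposal $\omega'$, with fixed initial states in the corresponding sets $\mathcal X_l$.

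An agent that receives nothing behaves as it would at the root of a fixed star in which every agent shares its proposal. It therefore stays near that proposal. Let $\beta$ bound the error of agent $i$ when it receives nothing.

Consider the network with no edges before time $\tau$ and the star rooted at $k$ afterwards. It satisfies (A1). Agent $k$ receives nothing, so it stays near both $\omega'$ and $\bar\omega$. Then $QS^t(\bar\omega-\omega')$ is bounded, and so is $S^t(\bar\omega-\omega')$ by (A3). Hence agent $i$ also stays near $\omega'$.

Lemma 2 gives $q_\mu(\omega'-\omega)\le\eta(\tau)$ for every multiplier of agent $i$ and all large $\tau$. Thus $q_\mu(\omega'-\omega)\le0$. Exchanging $\omega$ and $\omega'$ gives equality, and Theorem 1 gives (iii).

*(iii) implies (i).* All proposals lie in $\Omega$, so Step 2 never acts. Every target is a proposal, Lemma 1 always applies, and the trajectories are admissible. The label of each agent is nonincreasing and takes finitely many values. All labels are therefore constant after some time $t_0$. Let $\ell^*$ be the largest final label.

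Among any $N^2$ consecutive windows of length $T$, some agent is a root of at least $N$. In each of these, the set of agents reached by its information grows, unless it already contains everyone. Hence, for large $t$, some agent's label and stamp from time $\lceil t/2\rceil>t_0$ reach all agents by time $t$.

By Step 1, no final label exceeds the label of that agent, which must therefore be $\ell^*$. Only final labels can have a stamp of at least $t/2$. So all targets equal the reference in $\ell^*$ for all large $t$. Each plan changes finitely often, and the last one tracks this reference.

Finally, along an initial plan the error tends to zero while the slack is eventually bounded away from zero. For a controllable agent, the plan can thus be finished at a late time by deadbeat feedback. Its error is then eventually zero, and Lemma 1 preserves this property. $\square$

**Remark 2.** Algorithm 2 uses neither $N$, $T$, identifiers nor the models of other agents. Its domain of attraction cannot be enlarged: an agent that receives nothing must track its own proposal, which requires $x_i(0)\in\mathcal X_i(\omega_i)$.

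A root may never learn the constraints of the other agents, which is why the proposals above lie in $\Omega$. Under strong connectivity, as in Ong and Hou (2020), each proposal need only suit its own agent.

**Theorem 3.** Suppose (A2)–(A5) hold, $\mathcal N_i=\mathbb R^{n_\omega}$ for all $i$, and the network is uniformly strongly connected. Let $W_i$ be closed convex sets with a common point such that, for some $\epsilon>0$, the closed $\epsilon$-neighbourhood of $W_i$ lies in $\Omega_i$. Then, for all $\omega_i\in\Omega_i$ and $x_i(0)\in\mathcal X_i(\omega_i)$, Algorithm 2 produces admissible trajectories that track one reference in $\Omega$.

**Proof:** Let $\omega^*$ be the common point. A projection in Step 2 moves $\alpha$ by more than $\epsilon$, so it lowers $\|\alpha-\omega^*\|^2$ by at least $\epsilon^2$. Every label $(k,\alpha)$ therefore satisfies $|k|\epsilon^2\le\max_i\|\omega_i-\omega^*\|^2$. Only finitely many labels can occur, and all labels become constant.

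By strong connectivity the final labels coincide, and by Step 2 their reference lies in every $\Omega_i$. It is eventually the target of all agents, and Lemma 1 completes the proof. $\square$

## 6 Input Constraints

Let $r_S$ be the spectral radius of $S$.

**Corollary 1.** Suppose (A2)–(A4) hold and (2) confines each $u_i$ to a polytope, with $E_i=0$ and $g_i>0$. Then (A5) holds if and only if every $\Gamma_iS^t$ is bounded. In that case, consensus on a set $\Omega_0$ with an interior point is achievable if and only if $r_S=1$. This remains true if only uniformly strongly connected networks are allowed.

**Proof:** Since the input set is bounded, $\theta D=0$ for some row vector $\theta>0$. Then $\theta s$ is constant, so (A5) forces $b$, and hence $\Gamma S^t$, to be bounded. Conversely, boundedness gives $0\in\Omega$.

Now $r_j=1$ and $\theta M\equiv0$, so the first pass of Algorithm 1 returns $R_j=1$ and $e_j=0$ for all $j$. For $|\lambda|=1$, (3) holds with $F=\Phi(zI-S)^{-1}\delta$. For $|\lambda|>1$ it requires $MF\equiv0$. The input part of $\Psi F$ then vanishes, hence so do its state part and $F$. This gives $\Phi S^t\delta\equiv0$, and $\delta=0$ by (A3). Theorem 2 applies.

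For the last claim, let the subscript $+$ denote the spectral part outside the unit circle. Since the input is bounded, $A_{i+}^{-t}x_{i+}(t)$ converges, and its change after time $\tau$ tends to zero uniformly as $\tau\to\infty$. On the growing modes of $S$, $\Gamma_i$ vanishes, so $A_i\Pi_i=\Pi_iS$ there and $\Pi_i$ is injective by (A3). If the agent stays near $\bar\omega$, the limit is therefore $\Pi_i\bar\omega_+$.

Let the graph be empty before $\tau$ and complete afterwards. Before $\tau$, agent $i$ acts as if all proposals were $\omega_i$. Hence $\bar\omega_+-\omega_{i+}\to0$ as $\tau\to\infty$, for every $i$. All proposals must then have the same growing part, which forces $r_S=1$. $\square$

If, in addition, no $A_i$ has an eigenvalue outside the unit circle, arbitrarily small inputs can bring any state error close to zero (Sontag, 1984). Then $\mathcal X_i(\omega)$ is the whole state space for $\omega\in\Omega_i$, and Theorems 2 and 3 hold for all initial states.

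**Corollary 2.** Suppose (A3)–(A5) hold, and each agent is controllable with a single input and the single constraint $u_i\ge-1$. Let $r_i$ be the growth rate of $1+\|\Gamma_iS^t\|$. Let $R_i$ be the smallest real eigenvalue of $A_i$ above $r_i$, or $\infty$ if there is none. Consensus on a set $\Omega_0$ with an interior point is achievable if $r_S<\min_iR_i$, and is not achievable if $r_S>\min_iR_i$.

**Proof:** One may take $M(z)=\det(zI-A_i)$. The blocked rates are its real zeros above $r_i$, so $R_i$ is the critical rate. Condition (3) is no restriction for $|\lambda|<R_i$, and it forces $\delta=0$ for $|\lambda|>R_i$. $\square$

**Remark 3.** For one-sided constraints, the necessity in Theorem 2 does use rooted networks. The agents $x^+=2x+u$, $u\ge-1$, with $S=2$ have $\mathcal N=\{0\}$. On a uniformly strongly connected network, they can nevertheless all move up to the largest proposal.

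## 7 Examples

In both examples the steady slacks equal one, so $r_j=1$ and $\Omega=\mathbb R$.

**A sharp threshold.** Let $S=-\varrho$ with $\varrho\ge1$, and consider the agents
$$y^+=-\varrho y+v,\qquad v^+=u,\qquad v\ge-1,\quad u\le\gamma_iv+1,$$
where $\gamma_i>1$. With $f=y$,
$$M(z)=(z+\varrho)\begin{bmatrix}1\\ \gamma_i-z\end{bmatrix}.$$
The blocked rates are $\rho\ge\gamma_i$. Step 3 gives $e=(0,1)$, and Step 4 adds the first constraint through $\nu=(1,\,1/(z-\gamma_i))$. Both critical rates equal $\gamma_i$. When $\varrho=\gamma_i$, the value of $M_2F$ at $-\varrho$ is $2\gamma_i\delta$, so (3) forces $\delta=0$. Consensus on $\mathbb R$ is therefore achievable exactly when $\varrho<\min_i\gamma_i$.

If the first equation is replaced by $(\sigma+\varrho)^2y=v$, the rates and orders are unchanged, but $M_2F$ now vanishes at $-\varrho$. The condition becomes $\varrho\le\min_i\gamma_i$.

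**Poles and zeros do not decide.** Let $S=-3$ and $\kappa=\pm1$, and consider
$$v^+=2v+u_1,\qquad(\sigma-2)(\sigma+3)y=u_2,\qquad u_1\ge-1,\quad u_2+\kappa v\ge-1.$$
With $f=(v,y)$,
$$M(z)=\begin{bmatrix}z-2&0\\ \kappa&(z-2)(z+3)\end{bmatrix},\qquad\Phi=\begin{bmatrix}0\\1\end{bmatrix}.$$
Both signs give the same dynamics and the same Smith form of $M$, and the first blocked rate is $2$.

- For $\kappa=1$, Step 3 gives $e=(2,1)$. Hence $R_1=R_2=2$ and $\mathcal N=\{0\}$.
- For $\kappa=-1$, it gives $e=(1,0)$, and the second pass gives $R_2=\infty$. The vector $F=(0,\delta/(z+3))$ satisfies (3), so $\mathcal N=\mathbb R$.

In both cases the agent can enlarge its second slack by letting $\kappa v$ grow like $2^t$. Only a negative excursion of $v$ can be undone with $u_1\ge-1$.

## 8 Conclusions

For given solutions of the regulator equations and references with a margin, constrained consensus over uniformly rooted networks is decided by one subspace per agent. The subspace is found by a finite procedure, for any polyhedral constraints and any non-decaying reference model. The results assume exact models and give no bound on the duration of a change of reference. The exact condition for one-sided constraints when only strongly connected networks occur is not settled here.

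## 9 Appendix

Three facts are used. In the last two, $V$ is a kernel basis of $M_L$.

**(F1)** For every subspace $\mathcal W$ of a finite-dimensional coordinate space over an ordered field, there are nonnegative vectors $w\in\mathcal W$ and $\nu\in\mathcal W^\perp$ with complementary supports. This is the theorem of Tucker (1956), whose proof by elimination works over any ordered field.

**(F2)** If $v$ is a rational row vector and $vV$ is regular at $\lambda$, then $v+\nu_LM_L$ is regular at $\lambda$ for some principal part $\nu_L$.

Indeed, $v(I-VV^\ell)$ annihilates $V$, so it equals $-\psi M_L$ for some rational $\psi$. Then $v+\psi M_L=vVV^\ell$ is regular, and $\psi$ may be replaced by its principal part.

**(F3)** Fix integers $n_j\ge0$ for $j\in J$. Let $\mathcal V$ be the space of principal parts $(\nu_j)_{j\in J}$ at $\lambda$, of orders at most $n_j$, for which $\nu M_JV$ is regular. Suppose $Y$ is regular at $\lambda$ and $\operatorname{Res}_\lambda\nu Y=0$ for all $\nu\in\mathcal V$. Then there is a polynomial vector $a$ with $Y_j-M_jVa=O((z-\lambda)^{n_j})$ for all $j\in J$.

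Indeed, the residue is a perfect pairing between principal parts of these orders and Taylor expansions truncated at these orders. Under it, $\mathcal V$ is the annihilator of the truncations of the vectors $M_JVa$.

Write $e_j(\rho)=e_j$ if $R_j=\rho$, and $e_j(\rho)=0$ otherwise.

**Lemma 3.** Algorithm 1 terminates, with $R_j\ge r_j$, and with $R_j>r_j$ if $e_j\ge1$. For every $\rho>0$ the following hold.

(i) There is a real polynomial vector $F$ such that $M_jF\equiv0$ if $R_j<\rho$, and $M_jF=(\rho-z)^{e_j(\rho)}v_j(z)$ with a polynomial $v_j$ satisfying $v_j(\rho)>0$ if $r_j<\rho\le R_j$.

(ii) There is a real polynomial vector $F^+$ such that $M_jF^+\equiv0$ if $R_j\le\rho$, and $M_jF^+$ is positive at $\rho^+$ if $r_j\le\rho<R_j$.

(iii) If $R_j<\rho$, some multiplier has $\mu_j(t)\ge\rho^{-t}$ for large $t$. If $e_j\ge1$, some multiplier has $\mu_j(t)\ge t^{e_j-1}R_j^{-t}$ for large $t$.

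**Proof:** Consider one pass, and put $R=\infty$ in the last one. Assume $R>R'$. This holds in the first pass because $R\ge1$, and it is verified below for the next.

*Unblocked intervals.* Suppose all points immediately on one side of $\rho$ are unblocked, and let $J'$ be the common value of $J(\cdot)$ there. Apply (F1) to the column space of $M_{J'}V$, with $\mathbb R(z)$ ordered at that side of $\rho$. A nonzero $\nu\ge0$ with $\nu M_{J'}V\equiv0$ would make nearby points blocked. Hence some $F$ has $M_LF\equiv0$ and $M_{J'}F$ positive at that side. Multiplying by a squared denominator makes $F$ polynomial.

For $R'<\rho<R$, this proves (ii). The definition of an unblocked point proves (i), with $F=Va$. From now on let $R<\infty$.

*Step 3.* Throughout this step there is a principal part $\nu^e$ at $R$ with $\nu^eM_JV$ regular, whose entry $j$ has order exactly $e_j$ and is nonnegative at $R^-$. Initially $\nu^e=0$. When a new $\nu$ is found, replace $\nu^e$ by $\nu+C\nu^e$ with $C$ large.

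The interval $(R',R)$ is unblocked, so some polynomial $F^-$ has $M_LF^-\equiv0$ and $M_JF^-$ positive at $R^-$. As $F^-=VV^\ell F^-$, the function $\sum_{j\in J}\nu^e_jM_jF^-$ is regular at $R$. Its terms are nonnegative at $R^-$, so none has a pole. Thus $e_j$ never exceeds the order of the zero of $M_jF^-$ at $R$, and Step 3 ends.

At its end, (F1) gives a real vector $\gamma>0$ orthogonal to all attainable vectors of top coefficients. Apply (F3) with $n_j=e_j+1$ and $Y_j=\gamma_j(R-z)^{e_j}$. Then $F=Va$ proves (i) for $\rho=R$.

*Step 4.* Apply (F1) at $R^+$ to the space $\{M_{J^+}F:M_{L\cup P}F\equiv0\}$. It gives a vector $\nu^*$ as in Step 4 whose support in $J^+$ is $P^+$. It also gives $F^+$, which may be taken polynomial, with $M_jF^+\equiv0$ on $L\cup P\cup P^+$ and $M_jF^+$ positive at $R^+$ on $J^+\setminus P^+$. This proves (ii) for $\rho=R$. It also shows that, in the next pass, the points immediately to the right of $R$ are unblocked. So the inequality $R>R'$ persists.

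Each pass with $R<\infty$ enlarges $L$. If $R$ is blocked, (F1) gives a real $\nu\ge0$, $\nu\neq0$, with $\nu M_J(R)V(R)=0$. Step 3 can use $\nu/(R-z)$, so $P\ne\emptyset$. If $R$ is not blocked, blocked points accumulate at $R$ from the right. The existence of $F^+$ then rules out $P\cup P^+=\emptyset$. Hence the algorithm terminates. The inequalities between $R_j$ and $r_j$ follow from the definitions of $J$ and $J^+$.

*Property (iii).* Use induction on the passes. Changing finitely many terms of $\mu$ keeps $\hat\mu M$ polynomial, so eventual nonnegativity suffices.

By (F2), $\nu^e$ extends to a principal part $\nu$ supported on $L\cup P$ with $\nu M$ polynomial. Its Taylor coefficients at zero are polynomials in $t$ times $R^{-t}$. They are summable against $b$, since $r_j<R$ on $L\cup P$. On $P$ they are asymptotic to positive multiples of $t^{e_j-1}R^{-t}$. On $L$ they are dominated by the multipliers of earlier passes, taken at a rate in $(R',R)$. Adding those multipliers and rescaling proves (iii) on $P$.

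For $\rho$ slightly above $R$, the sequence $\nu^*(\rho)\rho^{-t}$ is summable against $b$. Its generating function times $M$ is a polynomial, because $\nu^*(\rho)M(\rho)=0$. It is positive on $P^+$ and can be negative only on $L\cup P$, where it is dominated in the same way. This proves (iii) on $P^+$ for such $\rho$, and hence for all larger $\rho$. $\square$

The next lemma adapts the proof of Pringsheim's theorem to sums of series.

**Lemma 4.** Let $\rho>0$, and let $h_j$ be finitely many power series with nonnegative coefficients and $h_j(\rho)<\infty$. Let $Y_j$ be real polynomials positive at $\rho^+$. If $h:=\sum_jh_jY_j$ has radius of convergence greater than $\rho$, then so does every $h_j$.

**Proof:** Write $Y_j(\rho+x)=x^{m_j}v_j(x)$ with $v_j(0)>0$. For $k\ge m_j$, let
$$a_{j,k}=\lim_{z\uparrow\rho}\frac{h_j^{(k-m_j)}(z)}{(k-m_j)!}\in[0,\infty],$$
and let $a_{j,k}=0$ otherwise. Suppose $a_{j,l}<\infty$ for all $j$ and all $l<k$. For small $x<0$, define $\theta_j$ by
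$$x^{m_j}h_j(\rho+x)=\sum_{l<k}a_{j,l}x^l+x^k\theta_j(x).$$
As $x\uparrow0$, we have $\theta_j(x)\to a_{j,k}$ and $x\theta_j(x)\to0$. For $k\le m_j$ this follows from $h_j(\rho)<\infty$. For $k>m_j$ it follows from Taylor's formula with Lagrange remainders of orders $k-m_j$ and $k-m_j-1$. Now
$$x^k\sum_jv_j(x)\theta_j(x)=h(\rho+x)-\sum_jv_j(x)\sum_{l<k}a_{j,l}x^l.$$
The right side is analytic at zero and is $o(x^{k-1})$. After division by $x^k$, it tends to its $k$-th Taylor coefficient. Since $v_j(0)>0$, every $a_{j,k}$ is finite, and
$$\sum_ja_{j,k}\le C^{k+1}+C\sum_{l=k-d}^{k-1}\sum_ja_{j,l},$$
where $d$ bounds the degrees of the $v_j$ and $C$ is independent of $k$.

Thus $a_{j,k}$ grows at most geometrically in $k$. By Tonelli's theorem, $h_j(\rho+x)=\sum_{k\ge0}a_{j,k+m_j}x^k<\infty$ for small $x>0$. $\square$

**Lemma 5.** For every multiplier $\mu$, the radius of convergence of $\hat\mu_j$ is at least $R_j$. Moreover, for finite $\rho$ with $0<\rho\le R_j$,
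$$\hat\mu_j(z)=O((\rho-z)^{-e_j(\rho)})\quad\text{as }z\uparrow\rho.\tag{6}$$

**Proof:** Summability gives $\hat\mu_j(r_j)<\infty$. Call $\rho$ *good* if every $\hat\mu_j$ with $R_j\ge\rho$ has radius at least $\rho$.

Let $\rho$ be good, and take $F$ from Lemma 3(i). Then
$$\hat\mu MF=\sum_{j:\,R_j\ge\rho}\hat\mu_jM_jF$$
is a polynomial. As $z\uparrow\rho$, the terms with $r_j\ge\rho$ are bounded and the others are nonnegative. All terms are therefore bounded, which proves (6). In particular, $\hat\mu_j(\rho)<\infty$ whenever $R_j>\rho$.

Next take $F^+$ from Lemma 3(ii). The sum of $\hat\mu_jM_jF^+$ over the rows with $r_j\le\rho<R_j$ differs from a polynomial only by terms with $r_j>\rho$. Its radius therefore exceeds $\rho$. By Lemma 4, every $\hat\mu_j$ with $R_j>\rho$ has radius greater than $\rho$.

If some $\hat\mu_j$ had radius below $R_j$, the smallest such radius would be good, contradicting the last conclusion. Hence every $\rho$ is good. $\square$

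**Proof of Theorem 1.** Delaying a multiplier by one step gives a multiplier with functional $q_\mu S$. The common kernel $\mathcal K$ of the $q_\mu$, taken in $\mathbb C^{n_\omega}$, is thus invariant under $S$ and hence under $S^{-1}$. It suffices to prove $\mathcal K\cap\mathcal E_\lambda=\mathcal N_\lambda$.

Fix $\delta\in\mathcal E_\lambda$, and put $\rho=|\lambda|$ and $F_0=\Phi(zI-S)^{-1}\delta$. Let $F$ differ from $F_0$ by a polynomial, and expand $F=\sum_tf(t)z^{-t}$ at infinity. Then $f(t)=\Phi S^{t-1}\delta$ for $t\ge1$, and $f$ vanishes in the far past. The sequence $w=M(\sigma)f$ satisfies $\sum_tw(t)z^{-t}=MF$. By (5), every multiplier has
$$\xi(k):=\sum_t\mu(t)w(t-k)=-q_\mu S^{-k-1}\delta\quad\text{for large }k.\tag{7}$$

If $r_j<\rho$, then $H_jS^t\delta\equiv0$, since it is a polynomial times $\lambda^t$ and is $O(b_j(t))$. For such a row, $M_jF$ is a polynomial. Its contribution $\xi_j(k)$ to (7) is the coefficient of $z^k$ in $\hat\mu_jM_jF$.

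*Suppose $\delta\in\mathcal N_\lambda$.* Take $F$ satisfying (3). Multiply it by a scalar polynomial that cancels its other poles and equals one to high order at $\lambda$. Then (3) still holds and $F-F_0$ is a polynomial. Consider $\hat\xi_j(\theta\lambda)$ as $\theta\uparrow1$.

- If $R_j<\rho$, then $\xi_j=0$.
- If $r_j<\rho\le R_j$, then $\hat\xi_j(\theta\lambda)$ is bounded, by (3), (6) and $|\hat\mu_j(\theta\lambda)|\le\hat\mu_j(\theta\rho)$.
- If $r_j\ge\rho$, then $|w_j(t-k)|\le C\rho^{-k}b_j(t)$. Hence $\rho^k|\xi_j(k)|\le C\sum_{t\ge k-C}\mu_j(t)b_j(t)\to0$, and $\hat\xi_j(\theta\lambda)=o(1/(1-\theta))$.

Thus $\hat\xi(\theta\lambda)=o(1/(1-\theta))$. The right side of (7) equals $\pi(k)\lambda^{-k}$ for all integers $k$, with $\pi$ a polynomial. If $\pi$ were nonzero, $\hat\xi$ would have a pole at $\lambda$. So $\pi=0$, and $k=-1$ gives $q_\mu\delta=0$.

*Suppose $\delta\in\mathcal K$.* Let $L=\{j:R_j<\rho\}$ and $P=\{j:R_j=\rho,\ e_j\ge1\}$, and let $V$ be a kernel basis of $M_L$. On $L\cup P$ we have $r_j<\rho$, so $M_jF_0$ is a polynomial.

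Let $\nu$ be a principal part at $\lambda$ that is supported on $L\cup P$, has orders at most $e_j$ on $P$, and makes $\nu M$ regular. By Lemma 3(iii), its Taylor coefficients at zero are eventually dominated in modulus by a multiplier. Their real and imaginary parts are therefore differences of multipliers. Applying (7) to these, with $F=F_0$, shows that $\nu MF_0$ has only finitely many nonzero Taylor coefficients. Hence
$$\nu MF_0\ \text{ is regular at }\lambda\text{ for every such }\nu.\tag{8}$$

Put $F_1=VV^\ell F_0$, so that $M_LF_1\equiv0$. Each row of $I-VV^\ell$ has the form $\psi M_L$ with $\psi$ rational. Since this row is polynomial, the principal part of $\psi$ at $\lambda$ qualifies in (8), and $\psi M_LF_0$ is regular. Consequently $F_0-F_1$ is regular at $\lambda$, and so is $M_PF_1$.

Finally, let $\nu_P$ be a principal part of orders at most $e_j$ with $\nu_PM_PV$ regular. Extend it to $L$ by (F2), obtaining $\nu$ with $\nu M$ regular. By (8),
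$$\nu_PM_PF_1=\nu MF_0-\nu M(F_0-F_1)$$
is regular. Fact (F3) now gives a polynomial vector $a$ with $M_j(F_1-Va)=O((z-\lambda)^{e_j})$ for $j\in P$. The vector $F=F_1-Va$ satisfies (3), so $\delta\in\mathcal N_\lambda$. $\square$
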